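\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}

\title{\textbf{Testing linear hypotheses in logistic regression models under symmetric, covariate-dependent misclassification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each response in a logistic regression is reversed with a probability that is an arbitrary function of the covariates, bounded by a known $\eta<1/2$. We show that homogeneous linear hypotheses can still be tested consistently, and we determine how well. We assume bounded coefficients, a nondegenerate design with six moments, and one continuous covariate whose coefficient is positive and bounded away from zero. With $k$ covariates, $k/n$ small, $\eta\geq k/n$ and $\eta$ bounded away from $1/2$, a Wald-type test of a fixed number of restrictions detects departures of order
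\[
n^{-1/2}+(\eta/n)^{1/3}+\eta\{(k/n)^{1/2}+(\eta k/n)^{1/3}\}
\]
in polynomial time. This order is minimax, up to a factor $\sqrt{\log n}$ in the last term. For fixed $\eta$, one coefficient is therefore almost as hard to test as all of them are to estimate. For fixed $\eta$ and an additional fixed fraction of uninformative outliers with arbitrary leverage, the order is $(k/n)^{1/4}$, up to the same factor. Finally, for fixed $k$, a continuous density and $n^{-1/2}\ll\eta\ll1$, we find the exact maximin local power of a one-sided test, and a test that attains it. A cubic functional of the design takes the place of the Fisher information.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i^*)$, $i=1,\dots,n$, be independent and identically distributed, where $X_i\in\mathbb{R}^{k+1}$ contains an intercept and $k$ explanatory variables, and
\[
\Pr(Y_i^*=1\mid X_i)=\pi(X_i^T\beta),\qquad \pi(s)=\frac{e^s}{1+e^s}.
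\]
We observe $X_i$ and a recorded response $Y_i$. Given $(X_i,Y_i^*)$, it equals $1-Y_i^*$ with probability $q(X_i)$, and $Y_i^*$ otherwise. All that is known about the measurable function $q$ is that $0\leq q\leq\eta$. Put $S=2Y-1$, $w=1-2q$ and $\tau(s)=2\pi(s)-1=\tanh(s/2)$. The model is then
\begin{equation}
E[S\mid X]=w(X)\,\tau(X^T\beta),\qquad 1-2\eta\leq w\leq1.\label{model}
\end{equation}

Concavity of $\tau$ on $[0,\infty)$ gives
\begin{equation}
c\leq\tau(cs)/\tau(s)\leq1\qquad(0<c\leq1,\ s\neq0),\label{ratio}
\end{equation}
so misclassification can imitate a change in the length of $\beta$. We therefore study hypotheses about its direction. Write $X=(V,Z^T)^T$, where $V$ is a continuous covariate with positive coefficient $b$ and $Z\in\mathbb{R}^k$ has first coordinate $1$. Write $\beta=b(1,\theta^T)^T$, and consider
\begin{equation}
H_0:M^T\theta=m,\label{null}
\end{equation}
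where the $k\times r$ matrix $M$ has orthonormal columns. Every homogeneous linear hypothesis on $\beta$ that is compatible with $b>0$ has this form. Examples are that a treatment has no effect, or that two effects are equal.

Basu et al.\ (2017) test linear hypotheses with Wald-type statistics built from minimum density power divergence estimators, and study contamination of order $n^{-1/2}$. In their Section 4.1 they point out that influence functions do not reveal the effect of misclassification. That effect has mostly been studied with constant error probabilities; see Copas (1988), Carroll and Pederson (1993), Hausman et al.\ (1998) and Duan et al.\ (2021). Hung et al.\ (2018) use a divergence in order to avoid modelling these probabilities. Diakonikolas et al.\ (2026) treat covariate-dependent contamination of the responses in linear regression.

Model (\ref{model}) lies between the logistic model and the binary choice model of Manski (1985), which specifies only the sign of $E[S\mid X]$. In the latter, regular root-$n$ estimation is impossible (Chamberlain, 1986), the maximum score estimator has a cube-root rate (Kim and Pollard, 1990), and smoothness permits faster rates (Horowitz, 1992). Rosen and Ura (2019) give tests with finite-sample validity. The closest work is Mukherjee et al.\ (2021), who obtain the rate $(k/n)^{1/3}$, up to logarithms, for the whole vector under a margin condition. That result does not say what is possible for a single coefficient. In regular models the two questions have very different answers, since one coefficient can be estimated at rate $n^{-1/2}$ in the presence of many others (Zhao et al., 2022; Lin et al., 2024; Chang and Kuchibhotla, 2026).

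The purpose of this paper is to find how much power a test can have when its level is protected against every $q$. Define
\[
\rho_n=\Big(\frac kn\Big)^{1/2}+\Big(\frac{\eta k}{n}\Big)^{1/3},
\]
\[
\delta_n=\frac1{\sqrt n}+\Big(\frac\eta n\Big)^{1/3}+\eta\rho_n,\qquad
\underline\delta_n=\frac1{\sqrt n}+\Big(\frac\eta n\Big)^{1/3}+\frac{\eta\rho_n}{\sqrt{\log n}}.
\]
Under conditions (C1)--(C3) below, $\rho_n$ is the minimax rate for estimating $\theta$. If also $k/n$ is small and $\eta\geq k/n$, the minimax separation for testing one coefficient lies between constant multiples of $\underline\delta_n$ and $\delta_n$. The main point is the last term of $\underline\delta_n$. It shows that no bias correction can remove the cost of the nuisance parameters. The bound holds with a known design, and it carries over to any class of binary choice models that contains ours.

Section \ref{sec2} constructs an estimator of $\theta$, and Section \ref{sec3} turns it into a Wald-type test. Section \ref{sec4} shows that root-$n$ tests lose their level, proves the lower bounds and treats leverage points. Section \ref{sec5} gives the exact local power when $k$ is fixed and $n^{-1/2}\ll\eta\ll1$.

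\section{The band estimator\label{sec2}}

Fix known constants $A\geq1$, $B\geq2$ and $\eta_0<1/2$. Throughout, $n\geq3$ and $k\leq n$. We impose the following conditions, in which $u$ is any unit vector.
\begin{itemize}
\item[(C1)] $1/B\leq b\leq B$, $\|\theta\|\leq B$ and $0\leq\eta\leq\eta_0$.
\item[(C2)] $E(u^TX)^6\leq A$ and $E(u^TX)^2\geq1/A$.
\item[(C3)] Given $Z=z$, the variable $V$ has a density $f(\cdot\mid z)\leq A$, and
\[
E[(u^TZ)^2f(t-Z^T\vartheta\mid Z)]\geq1/A\qquad(|t|\leq1,\ \|\vartheta\|\leq B).
\]
\end{itemize}
The law of $X$ is otherwise unknown, and the coordinates of $Z$ may be discrete. Suppose, for example, that $V$ is independent of $Z$ and has a fixed bounded, positive, continuous density. Then (C2) implies (C3) with a larger $A$, as one sees by restricting the expectation to $|Z^T\vartheta|\leq R$ for a large constant $R$.

Unless otherwise stated, the positive constants $c$ and $C$ depend only on $A,B,\eta_0$. We write $t_\vartheta=V+Z^T\vartheta$ and use repeatedly that
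\begin{equation}
E[G(t_\vartheta,Z)]=E\int G(t,Z)f(t-Z^T\vartheta\mid Z)\,dt.\label{slice}
\end{equation}

Misclassification changes $E[S\mid X]$ by at most $\eta|X^T\beta|$, so it does little harm near the hyperplane $X^T\beta=0$. We therefore use only the observations in a band around the current estimate of this hyperplane. Updates confined to a band are familiar from the learning of noisy halfspaces (Yan and Zhang, 2017; Diakonikolas et al., 2020; Zhang and Li, 2021). Here we also subtract the fitted logistic mean, which produces the correct dependence on $\eta$. We first record a standard bound for stochastic approximation.

\begin{lemma}\label{sa}
Let $\mathcal K$ be compact and convex, let $\vartheta^*\in\mathcal K$, and let $O_1,\dots,O_N$ be independent copies of $O$. Suppose that, for all $\vartheta\in\mathcal K$,
\[
(\vartheta^*-\vartheta)^TEg(\vartheta,O)\geq\mu\|\vartheta^*-\vartheta\|^2-\zeta\|\vartheta^*-\vartheta\|,\qquad E\|g(\vartheta,O)\|^2\leq\sigma^2,
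\]
where $\mu>0$. Starting anywhere in $\mathcal K$, put
\begin{equation}
\vartheta_i=\mathrm{Proj}_{\mathcal K}\Big(\vartheta_{i-1}+\frac{2}{\mu(i+1)}\,g(\vartheta_{i-1},O_i)\Big).\label{rec}
\end{equation}
Then $E\|\vartheta_N-\vartheta^*\|^2\leq\mu^{-2}(\zeta^2+4\sigma^2/N)$.
\end{lemma}

\begin{proof}
Let $x_i=E\|\vartheta_i-\vartheta^*\|^2$. Projection does not increase the distance to $\vartheta^*$, and $2\zeta t\leq\mu t^2+\zeta^2/\mu$. Hence
\[
x_i\leq\frac{i-1}{i+1}\,x_{i-1}+\frac{2\zeta^2}{\mu^2(i+1)}+\frac{4\sigma^2}{\mu^2(i+1)^2}.
\]
Multiply by $i(i+1)$ and sum over $i$.
\end{proof}

\begin{definition}\label{est}
Take three disjoint blocks of $N=\lfloor n/3\rfloor$ observations. On the first block, run (\ref{rec}) over the ball $\|\beta'\|\leq2B^2$ with
\[
g_1(\beta')=X\{S-\tau(X^T\beta')\}.
\]
Let $\widehat b$ be the first coordinate of the result, clipped to $[1/B,B]$. On the second block, run (\ref{rec}) over the ball $\|\vartheta\|\leq B$ with
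\[
g_2(\vartheta)=h_1^{-1}\one\{|t_\vartheta|\leq h_1\}\,Z\{S-\tau(\widehat b\,t_\vartheta)\},\qquad h_1=\Big(\frac{k}{k+n\eta^2}\Big)^{1/3}.
\]
The result is the band estimator $\widehat\theta$. In both runs $\mu$ is a sufficiently small constant.
\end{definition}

The computation takes $O(nk)$ operations. The third block is kept for the next section.

\begin{theorem}\label{vec}
Under (\ref{model}) and (C1)--(C3),
\[
E(\widehat b-b)^2\leq C(\eta^2+k/n),\qquad E\|\widehat\theta-\theta\|^2\leq C\rho_n^2.
\]
\end{theorem}

\begin{proof}
For the first run let $\Delta=\beta-\beta'$. Since $\tau$ is increasing and $|w-1|\leq2\eta$,
\[
\Delta^TEg_1(\beta')\geq\tau'(R)\,E\big[(X^T\Delta)^2\one\{|X^T\beta|\leq R,\ |X^T\beta'|\leq R\}\big]-C\eta\|\Delta\|.
\]
By (C2) and the Cauchy--Schwarz and Chebyshev inequalities, the expectation is at least $\|\Delta\|^2/(2A)$ for a large constant $R$. Also $E\|g_1\|^2\leq Ck$. Lemma \ref{sa} gives the first bound.

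For the second run, condition on $\widehat b$ and let $\Delta=\theta-\vartheta$ and $t=t_\vartheta$. The conditional mean of $S-\tau(\widehat bt)$ given $X$ is
\begin{equation}
w\{\tau(bt+bZ^T\Delta)-\tau(bt)\}+\{w\tau(bt)-\tau(\widehat bt)\}.\label{two}
\end{equation}
The first term has the sign of $Z^T\Delta$. Its absolute value is at least $c_R|Z^T\Delta|$, with $c_R>0$, when $|t|\leq1$ and $|Z^T\Delta|\leq R$. By (\ref{slice}), (C2) and (C3), for every $h\in(0,1]$,
\begin{equation}
h^{-1}E\big[(Z^T\Delta)^2\one\{|t|\leq h,\ |Z^T\Delta|\leq R\}\big]\geq\frac{2\|\Delta\|^2}{A}-\frac{C\|\Delta\|^4}{R^2}\geq\frac{\|\Delta\|^2}{A}.\label{mono}
\end{equation}
The last step holds for a large constant $R$ because $\|\Delta\|\leq2B$. On the band, the second term of (\ref{two}) is at most $C(\eta+|\widehat b-b|)h_1$ in absolute value.

Thus Lemma \ref{sa} applies with $\zeta=C(\eta+|\widehat b-b|)h_1$ and $\sigma^2=Ck/h_1$. Averaging over $\widehat b$ gives
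\[
E\|\widehat\theta-\theta\|^2\leq C\Big(\eta^2+\frac kn\Big)h_1^2+\frac{Ck}{nh_1}\leq C\Big(\eta^2+\frac kn\Big)^{1/3}\Big(\frac kn\Big)^{2/3}\leq C\rho_n^2.
\]
\end{proof}

\section{Wald-type test for linear hypotheses\label{sec3}}

One scoring step inside a suitable band improves the estimate of every fixed contrast.

\begin{definition}
Let $h=\min[1,\max\{\rho_n,(n\eta^2)^{-1/3}\}]$. For $i$ in the third block, put
\[
\widehat t_i=V_i+Z_i^T\widehat\theta,\qquad W_i=(\widehat t_i/h,\ Z_i^T)^T,\qquad
\widetilde Y_i=\widehat b\,\widehat t_i+\frac{S_i-\tau(\widehat b\,\widehat t_i)}{\tau'(\widehat b\,\widehat t_i)}.
\]
Let $\widehat\gamma=(\widehat\gamma_0,\widehat\gamma_Z^T)^T$ be a least squares coefficient of $\widetilde Y_i$ on $W_i$ among the observations with $|\widehat t_i|\leq h$. Let $\widetilde b$ be $\widehat\gamma_0/h$ clipped to $[1/B,B]$, and set
\[
\widetilde\theta=\widehat\theta+\widehat\gamma_Z/\widetilde b.
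\]
\end{definition}

The estimator $\widetilde\theta$ does not depend on $M$, and it costs $O(nk^2)$ operations.

\begin{theorem}\label{upper}
Assume (\ref{model}) and (C1)--(C3), and let $\alpha\in(0,1)$. There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha,r,A,B,\eta_0$, such that, if $k\leq c_\alpha n$ and $\eta\geq k/n$, then
\[
\Pr\{\|M^T(\widetilde\theta-\theta)\|>C_\alpha\delta_n\}\leq\alpha.
\]
Hence the test that rejects (\ref{null}) when $\|M^T\widetilde\theta-m\|>C_\alpha\delta_n$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\|M^T\theta-m\|>2C_\alpha\delta_n$. Both statements hold for every misclassification function $q\leq\eta$.
\end{theorem}

\begin{proof}
In this proof $C$ may also depend on $\alpha$ and $r$. Let $\Delta=\theta-\widehat\theta$. Since $k/n\leq\eta$, we have $\rho_n^2\leq4\eta$ and $\rho_n\leq2h$. By Theorem \ref{vec}, with probability at least $1-\alpha/3$,
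\begin{equation}
\|\Delta\|\leq Ch,\qquad\|\Delta\|^2+(\widehat b-b)^2\leq C\eta.\label{pilot}
\end{equation}
We condition on the first two blocks and assume (\ref{pilot}). Write $I=\one\{|\widehat t|\leq h\}$.

\emph{The working response.} Let $s=X^T\beta$ and $\widehat s=\widehat b\,\widehat t$. Then $s=W^T\gamma$, where $\gamma=(bh,b\Delta^T)^T$, and $E[\widetilde Y\mid X]=W^T\gamma+\mathcal R$, where
\[
\mathcal R=\frac{(w-1)\tau(s)+\tau(s)-\tau(\widehat s)-\tau'(\widehat s)(s-\widehat s)}{\tau'(\widehat s)}.
\]
On the band $\tau'(\widehat s)\geq\tau'(B)$, so $\widetilde Y$ has bounded conditional variance. Since $|\tau''(x)|\leq C|x|$, we also have there
\[
|\mathcal R|\leq C(h+|Z^T\Delta|)\{\eta+(\widehat b-b)^2+(Z^T\Delta)^2\}.
\]
By (\ref{slice}), (\ref{pilot}) and the sixth moment bound,
\begin{equation}
h^{-1}E[I\mathcal R^2]\leq C\eta^2h^2.\label{rem}
\end{equation}

\emph{The Gram matrix.} Let $\widehat\Sigma=(Nh)^{-1}\sum_iI_iW_iW_i^T$. Take a unit vector $u=(u_0,u_Z^T)^T$, and let $e_1$ be the first basis vector of $\mathbb R^k$. Because $e_1^TZ=1$, (\ref{slice}) and (C3) give
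\[
h^{-1}E[I(u^TW)^2]\geq\frac1{Ah}\int_{-h}^h\|u_Z+(u_0t/h)e_1\|^2dt\geq\frac{2}{3A}.
\]
Also $h^{-1}E[I(u^TW)^4]\leq C$. For a large constant $R$, the function $\ell(x)=\min(x^2,R^2)$ therefore satisfies $h^{-1}E[I\ell(u^TW)]\geq1/(2A)$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give, with independent random signs $\epsilon_i$,
\[
E\sup_{\|u\|=1}\Big|\frac1{Nh}\sum_i\{I_i\ell(u^TW_i)-E[I\ell(u^TW)]\}\Big|
\leq\frac{C}{Nh}E\Big\|\sum_i\epsilon_iI_iW_i\Big\|\leq C\sqrt{\frac{k}{nh}}.
\]
The last expression is at most $C(k/n)^{1/4}$. If $c_\alpha$ is small, the smallest eigenvalue of $\widehat\Sigma$ is thus at least $1/(4A)$ with probability at least $1-\alpha/3$.

\emph{The error.} On this event, condition on the covariates and fix a unit vector $u$. The variable $u^T(\widehat\gamma-\gamma)$ has variance at most $C/(nh)$. By the Cauchy--Schwarz inequality, its squared mean is at most $4A(Nh)^{-1}\sum_iI_i\mathcal R_i^2$. By (\ref{rem}) and Markov's inequality, outside a further event of probability $\alpha/3$,
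\[
|\widehat\gamma_0-bh|+\|M^T(\widehat\gamma_Z-b\Delta)\|\leq C\{(nh)^{-1/2}+\eta h\}\leq C\delta_n.
\]
Finally,
\[
\widetilde b\,M^T(\widetilde\theta-\theta)=M^T(\widehat\gamma_Z-b\Delta)+(b-\widetilde b)M^T\Delta,
\]
and the last term has norm at most $|\widehat\gamma_0-bh|\,\|\Delta\|/h\leq C\delta_n$.
\end{proof}

\section{Robustness analysis\label{sec4}}

All the negative results of this section hold for one known design $H_*$. Let $k\geq2$, $d=k-2$ and $Z=(1,T,Z_*^T)^T$. Under $H_*$ the three variables
\[
V\sim\mathcal N(0,1),\qquad T\text{ uniform on }\{-1,1\},\qquad Z_*\sim\mathcal N(0,I_d)
\]
are independent. This design satisfies (C2) and (C3) with an $A$ that depends only on $B$. We test whether the coefficient $\theta_2$ of the treatment indicator $T$ is zero.

\subsection{The level of root-$n$ tests}

The first result applies to any test with the usual root-$n$ sensitivity at the logistic model. For fixed $k$, this includes the classical Wald test and the Wald-type tests of Basu et al.\ (2017) with any fixed tuning parameter.

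\begin{theorem}\label{fail}
Let the design be $H_*$. Suppose that, without misclassification, a sequence of tests of $\theta_2=0$ has power tending to one whenever $b=1$, $\theta=(0,\delta,0,\dots,0)^T$, $\delta\to0$ and $\sqrt n\,\delta\to\infty$. If $\sqrt n\,\eta\to\infty$, then its largest rejection probability over the null models satisfying (\ref{model}) and (C1) tends to one.
\end{theorem}

\begin{proof}
Choose $\delta$ with $n^{-1/2}\ll\delta\ll(\eta/n)^{1/3}$. The alternative has logit $s_1=V+\delta T$. Consider the null model with logit $s_0=V/(1-\eta)$. If $|V|\geq\delta/\eta$, then $s_1/s_0\in[1-2\eta,1]$. By (\ref{ratio}) we may take $w=\tau(s_1)/\tau(s_0)$ there, and the two conditional laws agree. Elsewhere take $w=1$ and note that $|s_1-s_0|\leq3\delta$. The Kullback--Leibler divergence between the two samples is at most $Cn\delta^3/\eta\to0$.
\end{proof}

\subsection{Lower bounds}

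We first use misclassification to turn a treatment effect into a perturbation that contains only high frequencies. The unknown nuisance coefficients then blur this perturbation. High-frequency perturbations are standard in lower bounds for deconvolution (Fan, 1991). Here the blurring is done by a posterior distribution, which we control by replacing the observations one at a time, as in Lindeberg's method.

Let $K(y)=\cos(3y)(\sin y/y)^2$. It is an average of the functions $\cos(\omega y)$ over $1\leq\omega\leq5$. Hence $|K|\leq1$ and $|1-K(y)|\leq5|y|$. Also $\int(1+y^2)K^2<\infty$. For $\Omega\geq1$ and $\delta>0$ define
\[
D_T(s)=(1-\eta)\,\tau(\delta T)\,K\big(\Omega(s+\delta T)\big).
\]
The Fourier transform of $D_T$ vanishes on $(-\Omega,\Omega)$, and $\int D_T^2\leq C\delta^2/\Omega$. We shall also use the inequality $|\tau(y)|\geq\min(1,|y|)/3$.

\begin{lemma}\label{mask}
Let $\delta\Omega\leq\eta/18$. If
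\[
|F_0-(1-\eta)\tau(s)|\leq\tfrac\eta4|\tau(s)|\,\one\{|s|>2\delta\},
\]
then $F_1=F_0+D_T(s)$ equals $w\,\tau(s+\delta T)$ for some $w\in[1-2\eta,1]$.
\end{lemma}

\begin{proof}
Put $y=s+\delta T$ and $G(y)=(1-\eta)\{\tau(y)-\tau(y-\delta T)\}$. Both $|G|$ and $|G'|$ are at most $\delta/2$, and $D_T(s)=G(0)K(\Omega y)$. Therefore
\[
|G(y)-D_T(s)|\leq\min(\delta,3\delta\Omega|y|)\leq9\delta\Omega|\tau(y)|\leq\tfrac\eta2|\tau(y)|.
\]
If $|s|>2\delta$, then $|s|\leq2|y|$, so $|\tau(s)|\leq2|\tau(y)|$ by (\ref{ratio}). Adding the two errors gives $|F_1-(1-\eta)\tau(y)|\leq\eta|\tau(y)|$.
\end{proof}

\begin{lemma}\label{blur}
Let $d\geq1$, $\rho>0$, and let $U$ be uniform on $\mathcal U=\{\pm d^{-1/2}\}^d$. For $u\in\mathcal U$, let $P_{0,u}$ and $P_{1,u}$ be laws of $(X,S)$ with the following properties.
\begin{itemize}
\item[(a)] For some law $\overline P$, $\chi^2(P_{j,u},\overline P)\leq d/(16n)$ for all $j$ and $u$.
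\item[(b)] For some constant $p\in(0,1]$, the signed measure $P_{1,u}-P_{0,u}$ has density $\frac p2S\,D_T(V+\rho u^TZ_*)$ with respect to the product of $H_*$ and counting measure.
\end{itemize}
Then
\[
\TV\big(E_UP_{0,U}^{\,n},\,E_UP_{1,U}^{\,n}\big)\leq Cn\delta\,\big(e^{-\Omega^2\rho^2/2}+e^{-d/32}\big)^{1/2}.
\]
Moreover, under the first mixture every estimator $\widehat U$ satisfies $\Pr(\|\widehat U-U\|\leq1/2)\leq e^{-d/32}$.
\end{lemma}

\begin{proof}
Consider at most $n$ observations that are independent given $U$, each drawn from a specified one of the two families. Let $\Lambda_u$ be their likelihood ratio with respect to the product of copies of $\overline P$, and write $\overline E$ for expectation under this product. By (a), $\overline E\Lambda_u^2\leq e^{d/16}$. Let $\Pi$ be the posterior law of $U$ and put
\[
\Pi^*=\max_{u\in\mathcal U}\Pi\{u':\|u'-u\|\leq1\}.
\]
Each of these sets is $\{u':u^Tu'\geq1/2\}$, which has prior mass at most $e^{-d/8}$ by Hoeffding's inequality. The Cauchy--Schwarz inequality gives
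\[
\Pi^*\leq e^{-d/16}(E_U\Lambda_U^2)^{1/2}/E_U\Lambda_U.
\]
The denominator is the density of the mixture. Hence, under the mixture,
\begin{equation}
E\Pi^*\leq e^{-d/16}\,\overline E(E_U\Lambda_U^2)^{1/2}\leq e^{-d/32}.\label{post}
\end{equation}
The set $\{u\in\mathcal U:\|u-\widehat U\|\leq1/2\}$ has diameter at most one, so (\ref{post}) proves the last assertion.

Let $\mathbb P_j$ be the mixture in which the first $j$ observations follow $P_{1,U}$ and the others follow $P_{0,U}$. The joint law of $U$ and all observations except the $j$th is the same under $\mathbb P_{j-1}$ and $\mathbb P_j$. Let $\Pi$ be the posterior given those observations, and put
\[
\overline D(V,T,Z_*)=\int D_T(V+\rho u^TZ_*)\,\Pi(du).
\]
By (b), $\TV(\mathbb P_{j-1},\mathbb P_j)\leq\frac12E\int|\overline D|\,dH_*$.

We bound the density of $V$ by one, apply Plancherel's identity in $V$, and then integrate over the normal vector $Z_*$. This gives
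\begin{align*}
\int\overline D^2dH_*&\leq\frac1{2\pi}E_T\int|\widehat D_T(\omega)|^2\iint e^{-\omega^2\rho^2\|u-u'\|^2/2}\,\Pi(du)\Pi(du')\,d\omega\\
&\leq C\delta^2\big(e^{-\Omega^2\rho^2/2}+\Pi^*\big),
\end{align*}
because the Fourier transform $\widehat D_T$ vanishes for $|\omega|<\Omega$. Now use (\ref{post}) and the Cauchy--Schwarz inequality, and sum over $j$.
\end{proof}

\begin{theorem}\label{lower}
Consider the models (\ref{model}) that satisfy (C1) and have design $H_*$.
\begin{itemize}
\item[(i)] For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for every test of $\theta_2=0$ against $\theta_2\geq c_\alpha\underline\delta_n$, the largest errors of the two kinds sum to at least $1-\alpha$.
\item[(ii)] For every estimator $\theta^\dagger$, some model in the class has $\Pr(\|\theta^\dagger-\theta\|\geq c\rho_n)\geq1/4$.
\end{itemize}
\end{theorem}

\begin{proof}
We take $b=1$ and describe a model by its conditional mean $F=E[S\mid X]$. If $|\overline F|\leq|\tau(V)|$, then $1-\overline F^2\geq e^{-|V|}$. The standard normal density satisfies $\phi(v)e^{|v|}\leq1$. Hence, for one observation,
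\begin{equation}
\chi^2(F,\overline F)=E\frac{(F-\overline F)^2}{1-\overline F^2}\leq E\int(F-\overline F)^2dv.\label{chi}
\end{equation}
For (i) it suffices to treat the three terms of $\underline\delta_n$ separately.

\emph{First term.} Compare $\tau(V+\delta T)$ with $\tau(V)$. We have
\begin{equation}
\int\{\tau(v+x)-\tau(v)\}^2dv\leq x^2\int(\tau')^2\leq x^2.\label{shift}
\end{equation}
For $\delta=c_\alpha n^{-1/2}$, the two samples are therefore within total variation $\alpha$.

\emph{Second term.} This matters only if $\eta\geq n^{-1/2}$. In that case $\delta=c_\alpha(\eta/n)^{1/3}\leq c_\alpha\eta$, so $\Omega=\eta/(18\delta)\geq1$ for small $c_\alpha$. Let $\overline F=(1-\eta)\tau(V)$, which is a null model. By Lemma \ref{mask}, $\overline F+D_T(V)$ is a model with $\theta_2=\delta$. By (\ref{chi}), their divergence is at most $C\delta^3/\eta=Cc_\alpha^3/n$.

\emph{Third term.} Suppose that $d\geq23$. Put
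\[
\rho=c_1\rho_n,\qquad\Omega=3\sqrt{\log n}/\rho,\qquad\delta=c_2\eta/\Omega,
\]
where $c_1\leq1/2$ and $c_2\leq1/18$. For $u\in\mathcal U$, let $\xi=\rho u^TZ_*\sim\mathcal N(0,\rho^2)$ and $s=V+\xi$. Keep $\overline F=(1-\eta)\tau(V)$. Let $F_{0,u}$ be the point nearest to $\overline F$ in the interval
\[
(1-\eta)\tau(s)\pm\tfrac\eta4|\tau(s)|\,\one\{|s|>2\delta\},
\]
and let $F_{1,u}=F_{0,u}+D_T(s)$. By Lemma \ref{mask}, these are models with $\theta=(0,0,\rho u^T)^T$ and $\theta=(0,\delta,\rho u^T)^T$, respectively.

We verify condition (a) of Lemma \ref{blur}. First, $|F_{0,u}-\overline F|\leq|\tau(V+\xi)-\tau(V)|\leq|\xi|/2$. By (\ref{shift}),
\[
\int(F_{0,u}-\overline F)^2dv\leq\xi^2.
\]
Next,
\begin{equation}
F_{0,u}=\overline F\quad\text{if}\quad6|\xi|\leq\eta\ \text{ and }\ |s|>2\delta+6|\xi|/\eta,\label{supp}
\end{equation}
because then $\eta|\tau(s)|/4\geq|\xi|/2$. So the integral is also at most $C\xi^2(\delta+|\xi|/\eta)$ when $6|\xi|\leq\eta$. When $6|\xi|>\eta$, the same bound follows from the first one. Finally, $\delta\leq\rho\leq1$ and $\int D_T^2\leq C\rho^3$. Thus (\ref{chi}) gives, for $j=0,1$,
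\[
\chi^2(F_{j,u},\overline F)\leq C\min(\rho^2,\rho^3/\eta)\leq Cc_1^2k/n.
\]
(If $\eta=0$, then $D_T=0$ and only the bound $\rho^2$ is needed.) This is at most $d/(16n)$ for small $c_1$. Condition (b) holds with $p=1$.

If $d\geq200\log n$, Lemma \ref{blur} bounds the total variation between the two mixtures by $Cn\delta\,n^{-9/4}\leq Cc_2$. This is at most $\alpha$ for small $c_2$, while $\delta$ is a constant multiple of $\eta\rho_n/\sqrt{\log n}$. If $d<200\log n$, the third term of $\underline\delta_n$ is at most a constant multiple of the sum of the first two. This proves (i).

For $d\geq23$, the last assertion of Lemma \ref{blur} shows that any estimator is within $\rho/2$ of $\theta$ with average probability at most $e^{-23/32}<1/2$. For $d<23$, $\rho_n$ has the order of the first two terms, and the two-point comparisons with $\alpha=1/2$ give (ii).
\end{proof}

\begin{corollary}
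Fix $\alpha<1/2$, and let $A$ be large enough for $H_*$ to satisfy (C2) and (C3). Let $k\geq2$ satisfy the restrictions of Theorem \ref{upper}. Let $\delta^*$ be the infimum of the separations at which $\theta_2=0$ can be tested with both errors at most $\alpha$, uniformly under (\ref{model}) and (C1)--(C3). Then
\[
c_\alpha\underline\delta_n\leq\delta^*\leq C_\alpha\delta_n.
\]
In particular, for fixed $\eta>0$, $\delta^*$ lies between constant multiples of $(k/n)^{1/3}/\sqrt{\log n}$ and $(k/n)^{1/3}$.
\end{corollary}

When $\eta\geq n^{-1/5}$, the corollary has a simple reading. Up to about $\eta^{-3}$ nuisance covariates leave the order $(\eta/n)^{1/3}$ unchanged. Beyond that number, apart from the logarithmic factor, the separation is $\eta$ times the error in estimating the whole vector.

\begin{remark}\label{asym}
Some restriction such as symmetry is necessary. Suppose that the false positive and false negative probabilities could be separate functions bounded by $\eta$, and let $0<\delta\leq\eta$. On $\{T=1\}$, a false positive probability
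\[
\frac{\pi(V+\delta)-\pi(V)}{1-\pi(V)}\leq1-e^{-\delta}\leq\eta
\]
turns $\pi(V)$ into $\pi(V+\delta)$. False negatives turn it into $\pi(V-\delta)$ on $\{T=-1\}$ in the same way. A null model and a fixed alternative then have the same law, and no test is consistent.
\end{remark}

\subsection{Leverage points}

Now let each observation be replaced, with probability $\varepsilon$, by a draw from an unknown law $Q$ with
\begin{equation}
E_Q[S\mid X]=0.\label{junk}
\end{equation}
The responses of these outliers are fair coins. Their covariates are unrestricted and may have any leverage.

\begin{theorem}\label{lev}
Fix $\eta\in(0,\eta_0]$ and $\varepsilon\in(0,1)$, and allow constants to depend on them. Under (C1)--(C3) there is an estimator $\theta^\dagger$, computable in $O(nk)$ operations, such that
\[
E\|\theta^\dagger-\theta\|^2\leq C(k/n)^{1/2}
\]
for every $q\leq\eta$ and every $Q$ satisfying (\ref{junk}). Hence (\ref{null}) can be tested with both errors at most $\alpha$ at separation $C_\alpha(k/n)^{1/4}$. For the design $H_*$, the conclusion of Theorem \ref{lower}(i) holds in this larger model with $\underline\delta_n$ replaced by
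\[
n^{-1/4}+(k/n)^{1/4}/\sqrt{\log n}.
\]
\end{theorem}

\begin{proof}
Run (\ref{rec}) on the whole sample, over the ball $\|\vartheta\|\leq B$, with
\[
g(\vartheta)=h^{-1}\one\{|t_\vartheta|\leq h,\ \|Z\|^2\leq R'k\}\,ZS,\qquad h=(k/n)^{1/4}.
\]
The outliers contribute zero to $Eg$. For the other observations, the restriction on $\|Z\|$ reduces the left side of (\ref{mono}) by at most $C\|\Delta\|^2/\sqrt{R'}$. Take $R'$ to be a large constant and use (\ref{two}) with $\widehat b=0$. The conditions of Lemma \ref{sa} hold with a constant $\mu$, $\zeta=Ch$ and $\sigma^2=R'k/h^2$. This gives the upper bound.

For the lower bound, use the models $F_{j,u}$ of Theorem \ref{lower} with $\rho=c_1(k/n)^{1/4}$, and define $\Omega$ and $\delta$ from $\rho$ as before. Under $Q$, let $Z$ have its law under $H_*$, and let $V$ be an independent Cauchy variable with scale $\rho$. The observed density of $V$ is then at least $c\rho/(\rho^2+v^2)$. Contamination multiplies each conditional mean by the ratio of $(1-\varepsilon)\phi(v)$ to this observed density. Thus (\ref{chi}) is replaced by
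\[
\chi^2\leq\frac C\rho\,E\int\phi(v)(\rho^2+v^2)(F_{j,u}-\overline F)^2dv.
\]
For $j=0$ and $6|\xi|\leq\eta$, the integral is at most $C\xi^2(\rho+|\xi|)^3$ by (\ref{supp}). For $6|\xi|>\eta$, it is at most $\xi^2\leq C|\xi|^5$. Moreover,
\[
E\int(\rho^2+v^2)D_T(v+\xi)^2dv\leq C\delta^2(\rho^2/\Omega+\Omega^{-3})\leq C\rho^5.
\]
Hence $\chi^2\leq C\rho^4$ for both values of $j$. If $d\geq200\log n$, Lemma \ref{blur} with $p=1-\varepsilon$ gives the second term of the bound.

For the first term take $\xi=0$, $\rho=c_\alpha n^{-1/4}$, $\Omega=1/\rho$ and $\delta=\eta\rho/18$. The same calculation gives a pair of models with $\chi^2\leq Cc_\alpha^4/n$. When $d<200\log n$, this term dominates the second up to a constant.
\end{proof}

\section{Exact local power\label{sec5}}

We return to model (\ref{model}) without outliers. In this section the design is fixed and satisfies (C2) and (C3), $f(\cdot\mid z)$ is continuous for each $z$, $r=1$, and
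\begin{equation}
\eta\to0,\qquad n\eta^2\to\infty.\label{regime}
\end{equation}
Put $a_n=(\eta/n)^{1/3}$ and $h=a_n/\eta$. Then $h\to0$, $nh\to\infty$ and $nha_n^2=1$.

For $\theta^0$ with $M^T\theta^0=m$ and $\|\theta^0\|\leq B$, define
\[
f_0(Z)=f(-Z^T\theta^0\mid Z),\qquad\kappa=\min_{M^T\gamma=1}E\big[f_0(Z)|Z^T\gamma|^3\big].
\]
By (C3) the criterion is strictly convex and coercive. So $\kappa>0$, and the minimizer $\gamma^*$ is unique.

Fix $\nu>0$. We seek the test with the best guaranteed power at $M^T\theta-m\geq\nu a_n$. As in Huber (1965), it is built from the closest pair of models. Its triangular weights and its allowance for the largest bias follow the theory of approximately linear regression (Sacks and Ylvisaker, 1978; Donoho, 1994; Armstrong and Koles\'ar, 2018). Here the width of the triangle depends on the covariates:
\[
\psi_\gamma(y,z)=\sgn(z^T\gamma)\,(|z^T\gamma|-2|y|)_+.
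\]

\begin{definition}\label{sharp}
Split the sample into halves. In each half compute $\widehat b$ and $\widehat\theta$ as in Definition \ref{est}. Let $\widehat\theta^0$ be the projection of $\widehat\theta$ on the hyperplane $M^T\theta=m$, and write $\widehat t=V+Z^T\widehat\theta^0$. Using the third block of that half, minimize
\[
(2Nh)^{-1}\sum_i\one\{|\widehat t_i|\leq h\}\,|Z_i^T\gamma|^3\qquad\text{subject to }M^T\gamma=\nu.
\]
Denote a minimizer by $\widehat\gamma$ and the minimum by $\widehat J$. Put
\[
L_n=(nh)^{-1/2}\sum_{i=1}^n\psi_{\widehat\gamma}(\widehat t_i/h,Z_i)\{S_i-\tau(\widehat b\,\widehat t_i)\},
\]
where the $i$th term uses the estimates from the half that does not contain $i$. Reject $H_0$ if
\[
L_n>\widehat b\widehat J/24+z_\alpha(\widehat J/3)^{1/2},
\]
where $\widehat b$ and $\widehat J$ come from the first half and $z_\alpha=\Phi^{-1}(1-\alpha)$.
\end{definition}

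Call a sequence of tests \emph{valid} if its largest rejection probability over all null models satisfying (\ref{model}) and (C1) has upper limit at most $\alpha$.

\begin{theorem}\label{power}
Under the assumptions of this section, fix $b\in[1/B,B]$, a null value $\theta^0$ with $\|\theta^0\|<B$, and $R\geq\nu\|\gamma^*\|$. For a test, let $\underline\pi_n$ be the infimum of its power at this $b$, over all $q\leq\eta$ and all $\theta$ with
\[
M^T\theta-m\geq\nu a_n,\qquad\|\theta-\theta^0\|\leq Ra_n.
\]
Every valid sequence of tests satisfies
\begin{equation}
\limsup_{n\to\infty}\underline\pi_n\leq\Phi\Big(b\sqrt{\kappa\nu^3/12}-z_\alpha\Big).\label{env}
\end{equation}
The test of Definition \ref{sharp} is valid, and for it $\underline\pi_n$ converges to the right side of (\ref{env}).
\end{theorem}

\begin{proof}
Write $\gamma=\nu\gamma^*$ and $J=\kappa\nu^3=E[f_0|Z^T\gamma|^3]$. With $x=z^T\gamma$, direct integration over $y$ gives
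\begin{equation}
\int\psi_\gamma=\frac{x|x|}{2},\qquad\int\psi_\gamma^2=\frac{|x|^3}{3},\qquad\int y\psi_\gamma=0,\qquad\int_0^\infty y|\psi_\gamma|=\frac{|x|^3}{24}.\label{ints}
\end{equation}
The Lagrange condition for $\gamma$ is
\begin{equation}
E\big[f_0\,(Z^T\gamma)|Z^T\gamma|\,Z\big]=(J/\nu)M.\label{lag}
\end{equation}

\emph{The bound.} Let $t=V+Z^T\theta^0$, $\tau_0=\tau(bt)$ and $\tau_1=\tau(bt+ba_nZ^T\gamma)$. These are the means without misclassification at $\theta^0$ and at $\theta^0+a_n\gamma$.

Where $|Z^T\gamma|>h^{-1/2}$, take $w=1$ in both models. This region contributes at most
\[
Cna_n^2E\big[(Z^T\gamma)^2\one\{|Z^T\gamma|>h^{-1/2}\}\big]=O(h)
\]
to the Kullback--Leibler divergence between the samples, and is negligible.

Elsewhere, let $F_0$ and $F_1$ be closest points of the two intervals $\{w\tau_j:1-2\eta\leq w\leq1\}$, $j=0,1$. Then $|F_1-F_0|\leq|\tau_1-\tau_0|$. Comparing the second interval with a translate of the first shows that
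\[
|F_1-F_0|=(|\tau_1-\tau_0|-2\eta|\tau_0|)_++O(\eta|\tau_1-\tau_0|).
\]
The intervals meet if $|\tau_1-\tau_0|\leq2\eta|\tau_0|$. For large $n$, therefore, $F_0\neq F_1$ only where $|t|\leq Ch|Z^T\gamma|\leq Ch^{1/2}$. On that set both means tend uniformly to zero. Substitute $t=hy$ in (\ref{slice}). Dominated convergence and (\ref{ints}) give, for the expectation over this region,
\[
nE\frac{(F_1-F_0)^2}{1-F_0^2}\longrightarrow\frac{b^2}4E\Big[f_0\int\psi_\gamma^2\,dy\Big]=\frac{b^2J}{12}=:\sigma^2.
\]
Each likelihood ratio in this region is $1+S(F_1-F_0)/(1+SF_0)$, which tends uniformly to one. The log-likelihood ratio of the sample thus converges under the null to $\mathcal N(-\sigma^2/2,\sigma^2)$. The Neyman--Pearson lemma and Le Cam's third lemma give (\ref{env}).

\emph{The test.} By passing to subsequences, it suffices to consider models $(b_n,\theta_n,w_n)$ with
\[
(b_n,\theta_n)\to(b,\theta^0),\qquad(M^T\theta_n-m)/a_n\to\nu'.
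\]
For the level, $\nu'=0$ and the limit is any null parameter allowed by (C1). For the power, $\nu'\geq\nu$. By Theorem \ref{vec} and (\ref{regime}), in each half,
\[
\Gamma:=(\theta_n-\widehat\theta^0)/a_n=O_P(1),\qquad M^T\Gamma\to\nu',\qquad(\widehat b-b_n)/\eta=O_P(1).
\]
At each fixed argument, the criterion in Definition \ref{sharp} has conditional variance $O(1/(nh))$. By (\ref{slice}), its conditional mean converges in probability to the population criterion. Convexity and uniqueness of the minimizer give $\widehat\gamma\to\gamma$ and $\widehat J\to J$ in probability.

Let $F_i=E[S_i\mid X_i]$. Write $L_n=L_n'+L_n''$, where $L_n'$ contains the factors $S_i-F_i$ and $L_n''$ contains the factors $F_i-\tau(\widehat b\,\widehat t_i)$. We treat each half conditionally on the other. In doing so we may restrict $\Gamma$, $\widehat\gamma$ and $(\widehat b-b_n)/\eta$ to bounded sets. After the substitution $\widehat t=hy$, all integrands below vanish unless $|y|\leq C\|Z\|$, and (C2) justifies dominated convergence.

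In $L_n'$, replace the weights by $\psi_\gamma((V_i+Z_i^T\theta_n)/h,Z_i)$. The first argument changes by $\eta Z_i^T\Gamma$, and $\widehat\gamma\to\gamma$. So the resulting error has conditional mean zero and conditional variance $o_P(1)$. Lyapunov's theorem and (\ref{ints}) then give $L_n'\to\mathcal N(0,J/3)$ in law.

Each half of $L_n''$ has conditional variance $o_P(1)$. Its conditional mean is $\frac12+o(1)$ times
\[
E\int\psi_{\widehat\gamma}(y,Z)\,\frac{w_n\tau(b_nhy+b_na_nZ^T\Gamma)-\tau(\widehat bhy)}{a_n}\,f(hy-Z^T\widehat\theta^0\mid Z)\,dy.
\]
Since $a_n=\eta h$, the fraction is bounded by $C(\|Z\|+|y|)$ in absolute value, and equals
\[
\frac b2Z^T\Gamma+\frac{b_n-\widehat b}{2\eta}\,y-\frac{1-w_n}{2\eta}\,by+o(1).
\]
By (\ref{ints}) and (\ref{lag}), the first term contributes $bJ\nu'/(4\nu)$ in the limit, and the second contributes zero. Since $0\leq(1-w_n)/(2\eta)\leq1$, the third contributes at most $bJ/24+o_P(1)$ in absolute value. Hence
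\[
\Big|L_n''-\frac{bJ\nu'}{4\nu}\Big|\leq\frac{bJ}{24}+o_P(1).
\]
For $\nu'=0$, the rejection probability has upper limit at most $\alpha$. For $\nu'\geq\nu$, it has lower limit at least
\[
\Phi\Big(\frac{bJ/4-bJ/12}{\sqrt{J/3}}-z_\alpha\Big)=\Phi\big(b\sqrt{J/12}-z_\alpha\big).
\]
\end{proof}

\begin{remark}
In the regime (\ref{regime}), the sample size needed to guarantee power $\pi_0>\alpha$ at a local departure $M^T\theta-m=\delta$ is
\[
n\sim\frac{12\,\eta\,\{z_\alpha+\Phi^{-1}(\pi_0)\}^2}{b^2\kappa\,\delta^3}.
\]
It is proportional to the bound on the misclassification probability. It depends on the design only through the density on the hyperplane where the two responses are equally likely.
\end{remark}

\section{Concluding remarks}

Under (C1)--(C3), a test of a homogeneous linear hypothesis can keep its level and remain consistent under a fixed amount of symmetric misclassification, whatever its dependence on the covariates. The price is a cube-root rate and a dependence on the number of nuisance covariates that no procedure can avoid.

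Several questions remain open. We do not know whether the factor $\sqrt{\log n}$ in Theorems \ref{lower} and \ref{lev} is needed. For $\eta<k/n$, Theorem \ref{upper} can be used with $k/n$ in place of $\eta$, but we do not claim that the resulting rate is optimal. The critical value in that theorem depends on the constants of the model class. The explicit critical value and exact power of Theorem \ref{power} are established only for one-sided tests with fixed $k$ under (\ref{regime}). Finally, the hypothesis that all slopes vanish is not covered, because one covariate is required to have an effect.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Basu, A., Ghosh, A., Mandal, A., Mart\'in, N. and Pardo, L. (2017). A Wald-type test statistic for testing linear hypothesis in logistic regression models based on minimum density power divergence estimator. \emph{Electron. J. Stat.} 11; arXiv:1609.07452.
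\item Carroll, R. J. and Pederson, S. (1993). On robustness in the logistic regression model. \emph{J. R. Stat. Soc. B} 55, 693--706.
\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Copas, J. B. (1988). Binary regression models for contaminated data. \emph{J. R. Stat. Soc. B} 50, 225--265.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. \emph{Proc. COLT}.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
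\item Duan, R., Ning, Y., Shi, J., Carroll, R. J., Cai, T. and Chen, Y. (2021). On the global identifiability of logistic regression models with misclassified outcomes. arXiv:2103.12846.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{J. Econometrics} 87, 239--269.
\item Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\item Hung, H., Jou, Z.-Y. and Huang, S.-Y. (2018). Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics} 74, 145--154.
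\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{J. Econometrics} 27, 313--333.
\item Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Ann. Statist.} 49, 3324--3357.
\item Rosen, A. M. and Ura, T. (2019). Finite sample inference for the maximum score estimand. arXiv:1903.01511.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Ann. Statist.} 6, 1122--1137.
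\item Yan, S. and Zhang, C. (2017). Revisiting perceptron: efficient and label-optimal learning of halfspaces. \emph{Proc. NeurIPS}.
\item Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. \emph{Proc. COLT}.
\item Zhao, Q., Sur, P. and Cand\`es, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28; arXiv:2001.09351.
\end{description}

\end{document}
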